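\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}
\def\argmin{\mathop{\rm argmin}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sharp Error Bounds for Subsampled ROC-Optimizing\\ Support Vector Machines}
\author{Claude}
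\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel ROC--SVM can be fitted to large data sets by keeping only $B$ random pairs and a random set of Nystr\"om landmarks. \citet{bae} bounded the resulting change in the training loss, but their bound involves the smallest eigenvalues of the kernel matrices and diverges with the sample size. We determine the worst-case error up to universal constants. Let $\lambda$ be the regularization parameter, let the kernel be bounded by $\kappa^2$, let $m$ be the smaller of the expected numbers of landmarks in the two classes, and put $R=\kappa/\sqrt\lambda$ and $L=\log(4/\delta)$. With probability at least $1-\delta$, the error is at most a constant times
\[
\min\bigg\{1,\ \frac{R}{\sqrt B}+\min\Big\{R\sqrt{\frac LB},\Big(\frac{RL}{B}\Big)^{1/3}\Big\}+\frac{R}{\sqrt m}+\frac{RL}{m}\bigg\}.
\]
We prove a matching lower bound for all class sizes and all $B$, provided that $R\ge3$, $\delta\le1/4$, and the landmark sampling fraction is at most one half. Thus every term is necessary, including the cube root. As a consequence, we obtain the numbers of pairs and landmarks that are necessary and sufficient for a given accuracy and confidence.
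\end{abstract}

\section{Introduction}
When one class in a binary classification problem is rare, a score function is usually judged by the area under its ROC curve (AUC), which is the probability that it ranks a positive example above a negative one. Consider data $(\bx_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{-1,1\}$. Write $I_+$ and $I_-$ for the index sets of the two classes and $n_+,n_-\ge1$ for their sizes. The ROC--SVM of \citet{rako} targets the AUC through a hinge loss on pairs:
\begin{align}\label{eq:full}
\hat f=\argmin_{f\in\cH}F_n(f),\quad F_n(f)=U_n(f)+\frac\lambda2\|f\|_\cH^2,\quad
U_n(f)=\frac1{n_+n_-}\sum_{i\in I_+}\sum_{j\in I_-}[1-\{f(\bx_i)-f(\bx_j)\}]_+ .
\end{align}
Here $\lambda>0$, and $\cH$ is the reproducing kernel Hilbert space of a kernel $K$ with $K(\bx_i,\bx_i)\le\kappa^2$ for all $i$.

Both the number of pairs and the size of the kernel matrix $\bK$ are quadratic in $n$. \citet{bae} therefore replace $U_n$ by an average $\tilde U_B$ over $B$ random pairs, and $\bK$ by a Nystr\"om approximation $\tilde\bK$ with $d$ landmarks. Let $\tilde f_B$ be the resulting fit. Their main theorem states that, with probability at least $1-\delta$,
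\begin{align}\label{eq:old}
|U_n(\hat f)-\tilde U_B(\tilde f_B)|\le A_1\sqrt{\frac{\log(4/\delta)}B}+\frac{N_{\max}}B\bigg(A_2\mathcal E_2\sqrt n+A_3\sqrt{\frac{N_{\max}\mathcal E_2n^{3/2}}B}\bigg).
\end{align}
In this bound $\mathcal E_2=\|\bK-\tilde\bK\|_2$, and $N_{\max}$ is the largest number of sampled pairs that share an observation. The factor $A_1$ depends on the norms of the fitted functions, while $A_2$ and $A_3$ also contain negative powers of the smallest nonzero kernel eigenvalues. Even with these factors treated as constants, the authors obtain the order $(\log n)^{3/2}$ for $B\asymp n$ and $d=n/\log n$. Hence \eqref{eq:old} does not show that the error vanishes.

Sharper tools exist for each approximation separately. Learning from incomplete U-statistics was analyzed by \citet{clem}, and for nonuniform designs by \citet{davy}. For regularized linear prediction with a Lipschitz loss, \citet{sridharan} showed that $B$ samples give an excess objective of order $\kappa^2\log(1/\delta)/(\lambda B)$. The same question for general strongly convex losses is studied by \citet{kloch} and \citet{nguyen}, and \citet{alishahi} give upper and lower bounds on the sample size needed to approximate a regularized classification objective. The effect of a kernel approximation on the fitted classifier was bounded by \citet{cortes}, \citet{yang} and \citet{jin}, and \citet{della} treat the Nystr\"om method for general convex Lipschitz losses. For ranking, see \citet{khalid} and \citet{tayal}. With uniform landmarks, the operator bounds of \citet{rudi} give $\mathcal E_2=O(\kappa^2n\log(d/\delta)/d)$, and \citet{jin} showed that the order $n/d$ cannot be improved in general. The best bound on the left side of \eqref{eq:old} that we can assemble from this literature, without spectral assumptions, has order
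\begin{align}\label{eq:bench}
\kappa\sqrt{\frac{\log(4/\delta)}{\lambda B}}+\kappa\sqrt{\frac{\log(4d/\delta)}{\lambda m}},\qquad m=\frac{d\min(n_+,n_-)}n .
\end{align}
We know of no lower bound for this error. A lower bound on $\mathcal E_2$ or on the objective does not supply one, because the training loss is only a part of the minimized quantity.

In this article we find the exact worst-case order of the error, jointly in the class sizes, $B$, $d$, $\lambda$ and $\delta$. It is smaller than \eqref{eq:bench} in three ways. The factor $\log d$ disappears. The confidence level enters the landmark error through an additive term of order $1/m$. Finally, the square-root dependence on $\log(1/\delta)/B$ in the pair error gives way to a smaller cube-root term when $\lambda$ is small. The upper bound uses localization and Talagrand's inequality, in the manner of \citet{bartlett}, \citet{steinwart} and \citet{sridharan}. Most of the work lies in the lower bound, for which we construct a family of ROC--SVM problems that can be solved exactly both before and after subsampling.

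Section~\ref{sec:setup} describes the estimator. Section~\ref{sec:bound} states the upper and lower bounds, Section~\ref{sec:app} applies them to the choice of $B$ and $d$, and Section~\ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{ROC--SVM with Sampled Pairs and Landmarks}\label{sec:setup}
The data are fixed throughout, and all probabilities refer to the subsampling. The letters $C$ and $c$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\subsection{Incomplete U-statistic}
Let $\mathcal D_B$ consist of $B$ independent uniform draws from $I_+\times I_-$, made independently of the landmarks. The incomplete version of $U_n$ \citep{blom,clem} is
\[
\tilde U_B(f)=\frac1B\sum_{(i,j)\in\mathcal D_B}[1-\{f(\bx_i)-f(\bx_j)\}]_+ .
\]

\subsection{Low-Rank Linearization}
Put $\phi_i=K(\cdot,\bx_i)$. Let $\tH\subset\cH$ be the span of the $\phi_i$ over the $d$ landmarks, and let $P$ be the orthogonal projection onto $\tH$. Write $\bW$ for the $d\times d$ kernel matrix of the landmarks and $\bC$ for the $n\times d$ kernel matrix between the data and the landmarks. The Nystr\"om matrix $\tilde\bK=\bC\bW^\dagger\bC^\top$ \citep{williams} has entries $\langle P\phi_i,P\phi_j\rangle$. Thus the rows of $\bC(\bW^\dagger)^{1/2}$ have the same inner products as the $P\phi_i$. The linear ROC--SVM that \citet{bae} fit to these rows is therefore equivalent to
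\begin{align}\label{eq:approx}
\tilde f_B=\argmin_{f\in\tH}\ \tilde U_B(f)+\frac\lambda2\|f\|_\cH^2 .
\end{align}

\begin{definition}\label{def:scheme}{\bf (Landmark schemes)}
In the \emph{uniform} scheme, the landmarks are a simple random sample of size $d\ge1$, without replacement, from all $n$ observations. In the \emph{stratified} scheme, they are simple random samples of sizes $d_+,d_-\ge1$ from the two classes. Let $m_\pm$ be the expected number of landmarks in $I_\pm$, which is $dn_\pm/n$ and $d_\pm$ respectively, and let $m=\min(m_+,m_-)$.
\end{definition}

\section{Approximation Error Bounds}\label{sec:bound}
We study the error in \eqref{eq:old} together with the scaled distance between the two solutions:
\[
\Err=|U_n(\hat f)-\tilde U_B(\tilde f_B)|,\qquad \Dist=\sqrt\lambda\,\|\tilde f_B-\hat f\|_\cH .
\]
For $\delta\in(0,1)$, put $R=\kappa/\sqrt\lambda$, $L=\log(4/\delta)$, and
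\begin{align}\label{eq:rates}
\eps_B=\frac R{\sqrt B}+\min\bigg\{R\sqrt{\frac LB},\ \Big(\frac{RL}B\Big)^{1/3}\bigg\},\qquad
\eps_m=\frac R{\sqrt m}+\frac{RL}m .
\end{align}

\subsection{Upper Bound}
A function is orthogonal to $\tH$ exactly when it vanishes at every landmark. We measure the quality of the landmarks by how much such a function can vary across a typical pair:
\[
\rho=\sup\bigg\{\frac1{n_+n_-}\sum_{i\in I_+}\sum_{j\in I_-}|g(\bx_i)-g(\bx_j)|\ :\ g\perp\tH,\ \|g\|_\cH\le1\bigg\}.
\]

\begin{proposition}\label{prop:rho}
For any landmarks, $\rho^2\le\mathcal E_2(n_+^{-1}+n_-^{-1})$. Under either scheme of Definition~\ref{def:scheme}, $\rho/\sqrt\lambda\le200\,\eps_m$ with probability at least $1-\delta/2$.
\end{proposition}

The second assertion is proved directly, without passing through $\mathcal E_2$. This is how the logarithmic factor in \eqref{eq:bench} is avoided.

\begin{theorem}\label{thm:upper}
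The following hold for all data, all kernels with $K(\bx_i,\bx_i)\le\kappa^2$, and all $\lambda>0$, $B\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Under either landmark scheme, with probability at least $1-\delta$,
\[
\max(\Err,\Dist)\le C\min\{1,\ \eps_B+\eps_m\}.
\]
\item[(b)] Fix arbitrary landmarks, suppose that $\eps_B\le1$, and put $\eps=\eps_B+\rho/\sqrt\lambda$. With probability at least $1-\delta/2$,
\[
\tfrac12\Dist^2\le F_n(\tilde f_B)-F_n(\hat f)\le C\eps^2
\qquad\text{and}\qquad
\Err\le C\eps\big(\sqrt\lambda\,\|\hat f\|_\cH+\eps\big).
\]
\end{enumerate}
\end{theorem}

Part (a) involves no eigenvalue of $\bK$ or $\tilde\bK$, and depends on the class sizes only through $m$. Part (b) covers any rule for choosing landmarks that does not look at $\mathcal D_B$, such as $K$-means. With Proposition~\ref{prop:rho} and $n_0=\min(n_+,n_-)$, it shows that the landmarks contribute at most a constant times $\|\hat f\|_\cH\sqrt{\mathcal E_2/n_0}+\mathcal E_2/(\lambda n_0)$ to the error. This takes the place of the second term of \eqref{eq:old}. The proof uses only that the loss is convex, nonnegative, $1$-Lipschitz and at most $1$ at zero, so the theorem also covers the logistic loss.

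\subsection{Lower Bound}
The next theorem shows that part (a) is exact, for each individual choice of the parameters.

\begin{theorem}\label{thm:lower}
Fix any class sizes $n_\pm$, any $B\ge1$, and a landmark scheme with $m_\pm\le n_\pm/2$. Let $0<\lambda\le\kappa^2/9$ and $0<\delta\le1/4$. There are data with these class sizes and a kernel with $K(\bx_i,\bx_i)\le\kappa^2$ for which, with probability greater than $\delta$,
\[
\min(\Err,\Dist)\ge c\min\{1,\ \eps_B+\eps_m\}.
\]
\end{theorem}

Some comments are in order. The conditions on $m_\pm$ and $\lambda$ exclude degenerate situations. The landmark error vanishes when every observation is a landmark, and both losses are $1-O(R^2)$ as $R\to0$. The lower bound on $\Err$ persists if $\bK$ is required to be positive definite, as it is in \citet{bae}; see the end of the Appendix. Moreover, when $\eps_B+\eps_m\le1$, the two theorems and Proposition~\ref{prop:rho} show that the excess objective $F_n(\tilde f_B)-F_n(\hat f)$ has worst-case order $(\eps_B+\eps_m)^2$.

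The cube root is the smaller branch of the minimum in \eqref{eq:rates} when $B\le R^4L$. Informally, it arises as follows. The optimal loss is at most one, so a fraction $p$ of the pairs can be misranked by a margin of order $1/p$ at most. A fluctuation of size $\sqrt{pL/B}$ in their frequency moves $\sqrt\lambda f$ by up to $R\sqrt{pL/B}$. The movement stops once the margin is used up, which happens at distance $1/(Rp)$. The two distances agree when both equal $(RL/B)^{1/3}$.

\section{Application}\label{sec:app}
In this section we assume the conditions of Theorem~\ref{thm:lower}. Worst cases are taken over all data with the given class sizes and all kernels with $K(\bx_i,\bx_i)\le\kappa^2$.

\subsection{Numbers of Pairs and Landmarks}
Let $s>0$ be smaller than a universal constant. Solving \eqref{eq:rates} for $B$ and $m$ shows that the guarantee $\Pp(\Err\le s)\ge1-\delta$ holds in the worst case if and only if, up to constant factors,
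\begin{align}\label{eq:budget}
B\ge\frac{R^2}{s^2}+L\min\Big\{\frac{R^2}{s^2},\frac R{s^3}\Big\}
\qquad\text{and}\qquad
m\ge\frac{R^2}{s^2}+\frac{RL}s .
\end{align}
At fixed accuracy both budgets have order $R^2+RL$, whereas \eqref{eq:bench} asks for at least $R^2L$. If $\lambda$ is selected from a fixed grid of $J$ values, for instance by cross-validation, a union bound gives Theorem~\ref{thm:upper}(a) for the selected value with $L=\log(4J/\delta)$.

For $m\ge1$ we have $\eps_B+\eps_m\le2LR(B^{-1/2}+m^{-1/2})$, and $\Err\le1$ always. Integrating the tail bound of Theorem~\ref{thm:upper}, and taking $\delta=1/4$ in Theorem~\ref{thm:lower}, we obtain
\begin{align}\label{eq:mean}
\sup\E(\Err)\asymp\min\bigg\{1,\ \frac{\kappa}{\sqrt{\lambda\min(B,m)}}\bigg\}.
\end{align}
For fixed $\kappa$, the approximation is thus uniformly consistent if and only if $\lambda\min(B,m)\to\infty$. Consider the design $B\asymp n$, $d\asymp n/\log n$ discussed by \citet{bae}, with $\lambda$ and the class proportions fixed. The worst-case error has order $\sqrt{(\log n)/n}$, in place of their bound $(\log n)^{3/2}$.

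\subsection{Class Imbalance}
Imbalance affects \eqref{eq:budget} only through $m$. Uniform sampling and proportional stratification both give $m=d\min(n_+,n_-)/n$, while an equal split gives $m=d/2$. Since the bounds are two-sided, the first two designs need more landmarks than the third by a factor of order $n/\min(n_+,n_-)$ to give the same worst-case guarantee. For example, the accelerometer data in \citet{bae} have $1.8\%$ positives. With $d=300$, uniform sampling would give $m\approx5.4$, and an equal split would give $m=150$.

\section{Concluding Remarks}\label{sec:end}
We have determined, up to universal constants, how far pair sampling and the Nystr\"om method can move the solution and the training loss of the kernel ROC--SVM. We made no attempt to optimize the constants, so \eqref{eq:budget} describes how the budgets scale and is not a numerical prescription.

The lower bound is a worst case over kernels and data. For a fixed smooth kernel in low dimension the error may be much smaller, and Theorem~\ref{thm:upper}(b) reflects this for the landmarks through $\rho$. The exact order for such kernels, and for losses that are not globally Lipschitz, is not settled here.

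\section*{Appendix}
We first record a standard concentration bound, and then prove Proposition~\ref{prop:rho} and Theorems~\ref{thm:upper} and~\ref{thm:lower}.

To treat the two landmark schemes together, we call the set from which the positive landmarks are drawn the \emph{pool}. It is the whole sample in the uniform scheme and $I_+$ in the stratified scheme. We write $n'$ for its size and $d'$ for the number of landmarks drawn from it, so that $m_+=d'n_+/n'$.

\subsection*{A.1 A concentration bound}
\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_M$ be independent copies of a finitely supported random vector $\xi\in\cH$ with $\|\xi\|\le a$. Let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and let $\cW$ be a subset of the ball of radius $r$ about $w_0$. Put $D_w(\xi)=\varphi(\langle w,\xi\rangle)-\varphi(\langle w_0,\xi\rangle)$, and suppose that $\E D_w^2\le v$ on $\cW$. With probability at least $1-e^{-L}$,
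\[
Z:=\sup_{w\in\cW}\Big|\frac1M\sum_{l=1}^MD_w(\xi_l)-\E D_w\Big|
\le8\bigg(r\sqrt{\frac{\E\|\xi\|^2}M}+\sqrt{\frac{vL}M}+ra\min\Big\{1,\frac LM\Big\}\bigg).
\]
\end{lemma}
\begin{proof}
Since $\xi$ has finite support, the supremum may be restricted to a countable set. Let $\zeta_l$ be independent random signs. Symmetrization and the contraction inequality \citep[Theorem~4.12]{ledoux} each cost a factor of two, so
\[
\E Z\le4\,\E\sup_{w\in\cW}\Big|\frac1M\sum_l\zeta_l\langle w-w_0,\xi_l\rangle\Big|\le4r\sqrt{\E\|\xi\|^2/M}.
\]
For a class of centered functions bounded by $a'$ in absolute value and with variances at most $v$, the inequality of \citet{bousquet} states that, with probability at least $1-e^{-L}$,
\[
Z\le\E Z+\sqrt{2L(v+2a'\E Z)/M}+a'L/(3M).
\]
The right side is at most $2\E Z+\sqrt{2vL/M}+4a'L/(3M)$. Taking $a'=2ra$ proves the claim for $L\le M$. For $L>M$, use $Z\le2ra$.
\end{proof}

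\subsection*{A.2 Proof of Proposition~\ref{prop:rho}}
\begin{proof}
Put $|g|_\pm=n_\pm^{-1}\sum_{i\in I_\pm}|g(\bx_i)|$. The average in the definition of $\rho$ is at most $|g|_++|g|_-$. If $g\perp\tH$, then $g(\bx_i)=\langle g,\phi_i-P\phi_i\rangle$, and the vectors $\phi_i-P\phi_i$ have Gram matrix $\bK-\tilde\bK$. Hence $\sum_ig(\bx_i)^2\le\mathcal E_2\|g\|^2$. The first assertion follows from the Cauchy--Schwarz inequality.

For the second assertion we use the usual way of bounding the diameter of a random section by an empirical process \citep[see][]{mendelson}. Generate the landmarks in the pool by drawing independent uniform indices until $d'$ distinct ones have appeared. The first $d'$ draws are independent, and all of them are landmarks. For such a draw $i$, let $\xi=\phi_i$ if $i\in I_+$ and $\xi=0$ otherwise. Put $\pi=n_+/n'$ and $t=100\kappa(m_+^{-1/2}+L/m_+)$.

Apply Lemma~\ref{lem:conc} with $M=d'$, $\varphi=|\cdot|$, $w_0=0$ and $\cW=\{g:\|g\|\le1,\ |g|_+\le t\}$. Here $\E\|\xi\|^2\le\pi\kappa^2$, $\E D_g=\pi|g|_+$ and $\E D_g^2\le\kappa\pi t$. With probability at least $1-\delta/4$,
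\[
Z\le8\pi\bigg(\frac\kappa{\sqrt{m_+}}+\sqrt{\frac{\kappa tL}{m_+}}+\frac{\kappa L}{m_+}\bigg)\le8\pi\Big(\frac t{100}+\frac t{10}\Big)<\pi t .
\]
Suppose that some $g\perp\tH$ with $\|g\|\le1$ had $|g|_+>t$. Then $tg/|g|_+$ would lie in $\cW$ and vanish at every draw, forcing $Z\ge\pi t$. So $|g|_+\le t$ for all such $g$ on this event. The same argument applies to $I_-$, and adding the two bounds completes the proof.
\end{proof}

\subsection*{A.3 Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We rescale by $w=\sqrt\lambda f$. For a uniform pair $(i,j)$, let $u=(\phi_i-\phi_j)/\sqrt\lambda$, so that $\|u\|\le2R$. Put $U(w)=\E[1-\langle w,u\rangle]_+$ and $F(w)=U(w)+\|w\|^2/2$. Let $\nu(w)=\tilde U_B(f)-U_n(f)$, and note that $\nu(0)=0$. Define
\[
\hat w=\argmin_{\cH}F,\qquad \bar w=\argmin_{\tH}F,\qquad \tilde w=\argmin_{\tH}\,(F+\nu).
\]
Then $\hat w=\sqrt\lambda\hat f$ and $\tilde w=\sqrt\lambda\tilde f_B$. Comparison with $w=0$ shows that all three minima are at most $1$. In particular, $\|\hat w\|\le\sqrt2$, $\Dist\le2\sqrt2$ and $\Err\le1$. By strong convexity,
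\begin{align}\label{eq:sc}
F(w)-F(\hat w)\ge\tfrac12\|w-\hat w\|^2\quad(w\in\cH),\qquad
F(w)-F(\bar w)\ge\tfrac12\|w-\bar w\|^2\quad(w\in\tH).
\end{align}
We prove (b) first, so the landmarks are fixed and $\eps_B\le1$.

\medskip\noindent\emph{The landmarks.} Let $\tau=\rho/\sqrt\lambda$ and $g=\hat w-P\hat w$. The Lipschitz property and Pythagoras' theorem give
\begin{align}\label{eq:proj}
F(\bar w)-F(\hat w)\le F(P\hat w)-F(\hat w)\le\tau\|g\|-\tfrac12\|g\|^2\le\tfrac12\tau^2 .
\end{align}
By \eqref{eq:sc}, $\|\bar w-\hat w\|\le\tau$. Inequality \eqref{eq:proj} is an $L^1$ counterpart of the spectral-norm bound of \citet{yang}.

\medskip\noindent\emph{Increments of $\nu$.} Let $\cW$ be a fixed set on which $\|w-w_0\|\le r$ and $U(w)+U(w_0)\le T$. We claim that, with probability at least $1-\delta/4$,
\begin{align}\label{eq:inc}
\sup_{w\in\cW}|\nu(w)-\nu(w_0)|\le32r\eps_B+12\sqrt{Tr\eps_B^3}.
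\end{align}
Apply Lemma~\ref{lem:conc} to the hinge loss, with $\xi=u$ and $M=B$. We have $|D_w|\le2Rr$. Since the loss is nonnegative, we also have $\E|D_w|\le T$. Thus both $v=4R^2r^2$ and $v=2RrT$ are admissible. If the minimum in \eqref{eq:rates} equals $R\sqrt{L/B}$, use the first value together with $\min\{1,L/B\}\le\sqrt{L/B}$. Otherwise $RL/B\le\eps_B^3\le\eps_B$, and we use the second. In both cases \eqref{eq:inc} follows.

\medskip\noindent\emph{Localization.} Take $r=900\eps_B$, $w_0=\bar w$ and $\cW=\{w\in\tH:F(w)-F(\bar w)\le r^2/2\}$. By \eqref{eq:sc}, this set lies within distance $r$ of $\bar w$, and we may take $T=2+r^2/2$. Since $\eps_B\le1$, we have $Tr\eps_B^3\le r^4/900$. So \eqref{eq:inc} gives
\begin{align}\label{eq:loc}
\sup_{w\in\cW}|\nu(w)-\nu(\bar w)|\le\Big(\frac{32}{900}+\frac{12}{30}\Big)r^2<\frac{r^2}2 .
\end{align}
On this event $\tilde w\in\cW$. Otherwise the segment from $\bar w$ to $\tilde w$ would contain a point $w$ with $F(w)-F(\bar w)=r^2/2$. By convexity $(F+\nu)(w)\le(F+\nu)(\bar w)$, so $\nu(\bar w)-\nu(w)\ge r^2/2$, which contradicts \eqref{eq:loc}. Together with \eqref{eq:sc} and \eqref{eq:proj}, this yields
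\begin{align}\label{eq:gap}
\tfrac12\|\tilde w-\hat w\|^2\le F(\tilde w)-F(\hat w)\le\tfrac12(r^2+\tau^2)\le C\eps^2 .
\end{align}

\medskip\noindent\emph{The training loss.} Apply \eqref{eq:inc} once more, with $w_0=0$, $\cW=\{\bar w\}$ and $T=2$. With probability at least $1-\delta/4$,
\[
|\nu(\bar w)|\le C\eps_B(\|\bar w\|+\eps_B)\le C\eps(\|\hat w\|+\eps).
\]
Now write
\[
\tilde U_B(\tilde f_B)-U_n(\hat f)=\nu(\bar w)+\{\nu(\tilde w)-\nu(\bar w)\}+\{F(\tilde w)-F(\hat w)\}-\tfrac12\{\|\tilde w\|^2-\|\hat w\|^2\}.
\]
The second and third terms are at most $C\eps^2$ in absolute value, by \eqref{eq:loc} and \eqref{eq:gap}. The last is at most $C\eps(\|\hat w\|+\eps)$ in absolute value, because $\|\tilde w-\hat w\|\le C\eps$. This proves (b).

If $\eps_B+\eps_m>1$, part (a) follows from $\Err\le1$ and $\Dist\le2\sqrt2$. Otherwise, Proposition~\ref{prop:rho} gives $\eps\le200(\eps_B+\eps_m)\le200$ with probability at least $1-\delta/2$. Applying (b) conditionally on the landmarks proves (a).
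\end{proof}

\subsection*{A.4 Proof of Theorem~\ref{thm:lower}}
Say that a level $s$ is \emph{attained} if some admissible data and kernel give $\Pp\{\min(\Err,\Dist)\ge s\}>\delta$. Write $\eps_m+\eps_B=\psi_1+\psi_2+\psi_3+\psi_4$, where
\[
\psi_1=\frac R{\sqrt m},\qquad\psi_2=\frac{RL}m,\qquad\psi_3=\frac R{\sqrt B},\qquad
\psi_4=\min\Big\{R\sqrt{L/B},\ (RL/B)^{1/3}\Big\}.
\]
After some reductions, we give one construction for each term. Both kinds of sampling act in every construction, so we solve the doubly subsampled problem \eqref{eq:approx} itself. This rules out cancellation between the two errors.

\subsubsection*{Step 1. Conventions}
Exchanging the classes and replacing $f$ by $-f$ if necessary, assume that $m=m_+$. Put $N=n_+$, so that $N\ge2m$. We use the linear kernel on a Euclidean space with orthonormal basis $e_1,e_2,\dots$. All negative observations are at the origin. The positive ones are $\bx_i=\sqrt\lambda\,u_i$ with $\|u_i\|<R$, and we describe them by the vectors $u_i$. In the notation of A.3, a pair $(i,j)$ has loss $[1-\langle w,u_i\rangle]_+$, and $\Dist=\|\tilde w-\hat w\|$.

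A \emph{cluster of mass $p$} is a set of $pN$ positive observations with the same $u_i$. Its \emph{frequency} $\hat p$ is the fraction of sampled pairs whose positive member lies in it. The frequencies are multinomial proportions, independent of the landmarks. Masses must be multiples of $1/N$. For any $x\in[1/N,1]$, there is such a multiple in $[x/2,x]$, and we always choose masses in this way.

A cluster is \emph{hit} if it contains a landmark, and \emph{missed} otherwise. If $pN\le\lceil N/4\rceil$, then
\begin{align}\label{eq:miss}
e^{-3mp}\le\Pp(\text{missed})=\prod_{l=0}^{pN-1}\Big(1-\frac{d'}{n'-l}\Big)\le e^{-mp}.
\end{align}
Indeed, $d'/(n'-l)$ lies between $m/N$ and $4m/(3N)\le2/3$, and $e^{-2x}\le1-x\le e^{-x}$ on $[0,2/3]$. A cluster of any mass $p$ is hit with probability at most $mp$, its expected number of landmarks.

\subsubsection*{Step 2. Reductions}
Put one cluster of mass $p$ at $e_1$ and the other positive observations at the origin. Then $\hat w=pe_1$, with loss $1-p^2$. Likewise $\tilde w=\tilde pe_1$, with loss $1-\tilde p^2$, where $\tilde p=\hat p$ if the cluster is hit and $\tilde p=0$ if it is missed. Hence
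\[
\min(\Err,\Dist)\ge p\,|p-\tilde p| .
\]
We use these data three times. The theorem follows whenever a universal constant is attained. Let $L_0=10^{12}$.

First, take $p\in[x/2,x]$ with $x=\min\{1,1/(2m)\}$. The cluster is missed with probability at least $1/2$, so $x^2/4$ is attained. We may therefore assume that $m\ge L_0$. From now on let
\[
q=\lceil N/4\rceil/N\in[0.25,\,0.26].
\]

Second, take $p=q$. A binomial variable with success probability $p$ and variance $v$ has fourth central moment
\begin{align}\label{eq:four}
3v^2+v\{1-6p(1-p)\}.
\end{align}
This is at most $3v^2$ for $p=q$, because $q(1-q)\ge3/16$. By the Paley--Zygmund inequality, $(\hat p-q)^2\ge q(1-q)/(12B)\ge1/(64B)$ with probability at least $(11/12)^2/3>1/4$. On this event $|q-\tilde p|\ge1/(8\sqrt B)$, whether or not the cluster is hit. Thus
\begin{align}\label{eq:basic}
\text{the level }1/(32\sqrt B)\text{ is attained.}
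\end{align}
In particular, we may assume that $B\ge L_0$.

Third, keep $p=q$, and suppose that $m\le L/6$ or $B\le L$. Either condition forces $L\ge L_0$. In the first case the cluster is missed with probability at least $e^{-L/2}$, by \eqref{eq:miss}. In the second, $\hat p=0$ with probability at least $0.74^B\ge e^{-L/2}$. Since $e^{-L/2}>4e^{-L}=\delta$, the level $1/16$ is attained. We may therefore assume that
\[
m\ge L_0,\qquad B\ge L_0,\qquad m>L/6,\qquad B>L .
\]

Let $\psi=\max(\psi_1,\psi_3)$ if $L<L_0$, and $\psi=\max(\psi_1,\psi_2,\psi_3,\psi_4)$ if $L\ge L_0$. In both cases $\eps_B+\eps_m\le4L_0\psi$. The quantity $\psi$ is continuous and increasing in $R$, and is below $18$ at $R=3$. Data that are admissible for a smaller $R$ remain admissible. So if $\psi>18$, we decrease $R$ until $\psi=18$, which keeps $R\ge3$. It now suffices to attain $c\psi$ under the assumption $\psi\le18$. Put
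\[
t=10^{-6}\psi .
\]
By \eqref{eq:basic}, we may finally assume that $t\sqrt B\ge1000$. We show that the level $t/16$ is attained.

\subsubsection*{Step 3. An exactly solvable family}
Choose $k\ge1$, a mass $p$ with $kp\le1/10$, numbers $b,\sigma\ge0$, and real numbers $\eta_1,\dots,\eta_k$. The positive class consists of
\begin{itemize}
\item an \emph{anchor} at $2e_1$, of mass $1-q-kp$;
\item a \emph{lever} at $e_2$, of mass $q$;
\item $k$ \emph{test clusters}, each of mass $p$, at $u_j=2(1-b-q\eta_j)e_1+\eta_je_2+\sigma e_{j+2}$.
\end{itemize}
The anchor fixes the first coordinate of the solution. Sampling errors in the test clusters displace the second coordinate, and the lever turns that displacement into a first-order change of the loss. Note that
\begin{align}\label{eq:norm}
\|u_j\|\le2+2b+1.52|\eta_j|+\sigma .
\end{align}

Let $\hat q$ and $\hat p_1,\dots,\hat p_k$ be the frequencies of the lever and the test clusters. Let $\cA$ be the event that the anchor and the lever are both hit, $|\hat q-q|\le t/16$, and $\sum_j\hat p_j\le1/8$. The anchor is larger than the lever, so \eqref{eq:miss} and Chebyshev's inequality give
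\begin{align}\label{eq:good}
\Pp(\cA^c)\le2e^{-m/4}+\frac{64}{Bt^2}+\frac{400}B\le10^{-4}.
\end{align}
Put $\sigma_j=\sigma$ if test cluster $j$ is hit and $\sigma_j=0$ otherwise. On $\cA$, the space $\tH$ is spanned by $e_1$, $e_2$ and the vectors $\sigma_je_{j+2}$. Thus $Pu_j$ is $u_j$ with $\sigma$ replaced by $\sigma_j$.

\begin{lemma}\label{lem:kkt}
Assume that $\cA$ holds. Suppose that numbers $z$ and $\beta_j\in[0,\hat p_j]$ satisfy
\begin{enumerate}
\item[(i)] $z=\hat q-q+\sum_j\eta_j\beta_j$;
\item[(ii)] $r_j:=b-\eta_jz-\sigma_j^2\beta_j\ge0$ for all $j$, and $\beta_j=\hat p_j$ whenever $r_j>0$;
\item[(iii)] $|z|\le1/8$ and $b\sum_j\beta_j\le1/8$.
\end{enumerate}
Then $\langle\tilde w,e_2\rangle=q+z$, and
\begin{align}\label{eq:loss}
\Big|\tilde U_B(\tilde f_B)-q(1-q-z)-\sum_j\hat p_jr_j\Big|\le|\hat q-q|\le\frac t{16}.
\end{align}
If instead the hypotheses hold with $q,p,\sigma$ in place of $\hat q,\hat p_j,\sigma_j$, then $\langle\hat w,e_2\rangle=q+z$ and $U_n(\hat f)=q(1-q-z)+p\sum_jr_j$.
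\end{lemma}
\begin{proof}
Let $w=\frac12e_1+(q+z)e_2+\sum_j\sigma_j\beta_je_{j+2}$. The residual $1-\langle w,u\rangle$ equals $0$ at the anchor, $1-q-z\in(0,1)$ at the lever, and $r_j$ at test cluster $j$. Put
\[
\beta_0=\frac14-(1-b)\sum_j\beta_j+q\sum_j\eta_j\beta_j ,
\]
where all sums run over $1\le j\le k$. Both $\sum_j\beta_j$ and $b\sum_j\beta_j$ lie in $[0,1/8]$, and $|q\sum_j\eta_j\beta_j|\le q(1/8+t/16)\le1/8$. Hence $0\le\beta_0\le1/2$, while the frequency of the anchor exceeds $1/2$. Comparing coordinates gives
\[
w=\beta_0\,(2e_1)+\hat q\,e_2+\sum_j\beta_jPu_j .
\]
All residuals are nonnegative. Each coefficient lies between zero and the frequency of its cluster, and equals that frequency when the residual is positive. So zero is a subgradient at $w$ of the objective on $\tH$, and $w=\tilde w$. Its loss is $\hat q(1-q-z)+\sum_j\hat p_jr_j$, which gives \eqref{eq:loss}. The same computation, with masses in place of frequencies and no projection, proves the last statement.
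\end{proof}

\subsubsection*{Step 4. The landmark terms}
Suppose that $\psi=\psi_1$, or that $L\ge L_0$ and $\psi=\psi_2$. Take
\[
\sigma=R/9,\qquad\eta_j=\eta:=\sigma/\sqrt k,\qquad b=\eta t .
\]
By \eqref{eq:norm}, $\|u_j\|\le2+2.6R/9<R$, since $R\ge3$. Let $\hat\mu$ be the total frequency of the missed test clusters. Below we choose $k$ and $p$ so that
\begin{align}\label{eq:need}
\eta kp\ge t\qquad\text{and}\qquad\Pp\big(\cA\cap\{\eta\hat\mu\ge2t\}\big)>\delta .
\end{align}

For the full problem, take $z=t/2$ and $\beta_j=t/(2k\eta)\le p$. Then $r_j=\eta t-\eta t/2-k\eta^2\beta_j=0$ and $b\sum_j\beta_j=t^2/2$. Lemma~\ref{lem:kkt} gives $U_n(\hat f)=q(1-q-t/2)$.

On the event in \eqref{eq:need}, take $z=t$. Put $\beta_j=0$ on the hit test clusters, and distribute the total $(t-\hat q+q)/\eta\in[0,\hat\mu]$ among the missed ones so that $0\le\beta_j\le\hat p_j$. Again every $r_j$ is zero, and $b\sum_j\beta_j\le2t^2$. Hence $\tilde U_B(\tilde f_B)\le q(1-q-t)+t/16$. It follows that $\Err\ge qt/2-t/16\ge t/16$ and $\Dist\ge t/2$. It remains to arrange \eqref{eq:need}.

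\medskip\noindent\emph{The case $\psi=\psi_1$.} Take $k=\lfloor m/5\rfloor$ and $p\in[1/(4m),1/(2m)]$. Then $1/25\le kp\le1/10$ and $\eta\ge\psi/9$, so $\eta kp\ge t$. Each test cluster is hit with probability at most $1/2$. By Markov's inequality, at least a quarter of them are missed with probability at least $1/3$. Their total mass is then at least $1/100$. Conditionally on such landmarks, Chebyshev's inequality gives $\hat\mu\ge1/200$ except with probability at most $10^4/B$. In that case $\eta\hat\mu\ge\psi/1800\ge2t$. By \eqref{eq:good}, the probability in \eqref{eq:need} exceeds $1/4$.

\medskip\noindent\emph{The case $\psi=\psi_2$, $L\ge L_0$.} Take $k=1$ and $p\in[L/(120m),L/(60m)]$. Then $p\le1/10$ and $\eta p\ge\psi/1080\ge4t$. By \eqref{eq:miss}, the test cluster is missed with probability at least $e^{-L/20}$. Given this, the $d'$ landmarks are a simple random sample from a smaller pool, so \eqref{eq:good} remains valid. Since $\psi_2\ge\psi_3$, we have $Bp\ge\sqrt B/120$, and hence $\Pp(\hat p_1<p/2)\le4/(Bp)\le10^{-3}$. The probability in \eqref{eq:need} is therefore at least $e^{-L/20}/2>\delta$.

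\subsubsection*{Step 5. The first pair term}
Suppose that $\psi=\psi_3$. Then $m\ge B$ and $10^9\le R\le18\sqrt B$. Take
\[
k=\lfloor(R/200)^2\rfloor,\qquad p\in\Big[\frac1{20k},\frac1{10k}\Big],\qquad\mu=kp,\qquad\eta_j=1,\qquad\sigma=\sqrt k,\qquad b=2\mu .
\]
We have $k\le B/100$, so this choice of $p$ is possible and $mp\ge Bp\ge5$. By \eqref{eq:norm}, $\|u_j\|\le4+R/200<R$. For the full problem, $z=\mu$ and $\beta_j=p$ give $r_j=0$. Hence $U_n(\hat f)=q(1-q-\mu)$.

For the sampled problem and $h\ge0$, let $\beta_j(h)=\min(\hat p_j,\,p+h/k)$ if cluster $j$ is hit, and $\beta_j(h)=\hat p_j$ if it is missed. With $z=\mu-h$, the residual is $r_j=k\{p+h/k-\beta_j(h)\}$ for a hit cluster and $r_j=\mu+h$ for a missed one. Thus condition (ii) holds. Condition (i) reads $G(h)=0$, where
\[
G(h)=h+\hat q-q+\sum_j\{\beta_j(h)-p\}.
\]
The function $G$ is $2$-Lipschitz and tends to infinity. If $G(0)\le-2t$, it therefore has a root $h\ge t$. At this root, on $\cA$, condition (i) gives $-t/16\le z\le\mu$. As $b\le1/5$, condition (iii) holds as well. By Lemma~\ref{lem:kkt},
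\[
\tilde U_B(\tilde f_B)\ge q(1-q-\mu)+qh-t/16\ge U_n(\hat f)+3t/16,\qquad\Dist\ge t .
\]

It remains to bound the probability that $G(0)\le-2t$. By \eqref{eq:miss} and Markov's inequality, at least $k/2$ test clusters are hit with probability at least $1-2e^{-5}>0.98$. Condition on such landmarks. Then
\[
G(0)=\hat q-q+\sum_{j\text{ missed}}(\hat p_j-p)-\sum_{j\text{ hit}}[p-\hat p_j]_+ .
\]
The variable $X=B(\hat p_j-p)$ has variance $v=Bp(1-p)\ge1$, so $\E X^4\le4v^2$ by \eqref{eq:four}. H\"older's inequality gives $\E|X|\ge v^{3/2}/(\E X^4)^{1/2}\ge\sqrt v/2$. Hence $\E[p-\hat p_j]_+=\E|X|/(2B)\ge\frac15\sqrt{p/B}$, and
\[
\E G(0)\le-\frac k{10}\sqrt{\frac pB}\le-\frac1{45}\sqrt{\frac kB}\le-10^{-4}\psi\le-4t .
\]
Changing one sampled pair changes $G(0)$ by at most $2/B$, so its variance is at most $2/B$ by the Efron--Stein inequality. Thus $G(0)>-2t$ has conditional probability at most $1/(2Bt^2)\le10^{-6}$. With \eqref{eq:good}, the event $\cA\cap\{G(0)\le-2t\}$ has probability greater than $0.9$.

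\subsubsection*{Step 6. The second pair term}
Suppose that $L\ge L_0$ and $\psi=\psi_4$. Put $\omega=B\psi^2/(R^2L)$. The definition of $\psi_4$ says that $\omega\le1$ and $\omega R\psi\le1$, with equality in at least one of the two. Therefore
\[
\omega=\min\{1,\ 1/(R\psi)\}.
\]
Since $\psi_1\le\psi\le18$, we have $R\psi\le324\sqrt N$, and so $\omega/20\ge1/N$. Take
\[
k=2,\qquad p\in[\omega/40,\ \omega/20],\qquad\sigma=0,\qquad\eta_1=-\eta_2=\eta:=R/9,\qquad b=\eta t .
\]
Again $\|u_j\|<R$ by \eqref{eq:norm}. Put $\Delta=2t/\eta=18t/R$, so that $B\Delta^2=324\cdot10^{-12}\,\omega L$. Direct substitution gives
\begin{align}\label{eq:par}
2bp\le\frac{Rt\omega}{90}\le\frac18,\qquad
\frac\Delta p\le720\cdot10^{-6}\max\Big\{\frac\psi R,\psi^2\Big\}<1,\qquad
10^{-9}L\le\frac{B\Delta^2}p\le\frac L8 .
\end{align}

For the full problem, take $z=0$ and $\beta_1=\beta_2=p$. Then $r_1=r_2=b$ and $U_n(\hat f)=q(1-q)+2bp$. For the sampled problem, consider the event
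\[
\cA'=\cA\cap\{\hat p_1\ge p+\Delta/2,\ \hat p_2\le p-\Delta/2\}.
\]
On $\cA'$, take $z=t$, $\beta_2=\hat p_2$ and $\beta_1=\hat p_2+(t-\hat q+q)/\eta$. Then $0\le\beta_1\le\hat p_2+\Delta\le\hat p_1$ and $\beta_1+\beta_2\le2p$. Also $r_1=0$ and $r_2=2b$. Lemma~\ref{lem:kkt} applies and gives
\[
\tilde U_B(\tilde f_B)\le q(1-q-t)+2b\hat p_2+t/16\le U_n(\hat f)-3t/16,\qquad\Dist\ge t .
\]

We bound $\Pp(\cA')$ by a change of measure. Under $\Pp'$, let each sampled pair fall in the two test clusters with probabilities $p+\Delta$ and $p-\Delta$, with everything else unchanged. The event $\cA$ depends only on the landmarks, $\hat q$ and $\hat p_1+\hat p_2$, so $\Pp'(\cA)=\Pp(\cA)$. By Chebyshev's inequality and \eqref{eq:par},
\[
\Pp'(\cA')\ge1-10^{-4}-\frac{8p}{B\Delta^2}\ge\frac12 .
\]
The likelihood ratio satisfies $\E(d\Pp'/d\Pp)^2=(1+2\Delta^2/p)^B\le e^{L/4}$. By the Cauchy--Schwarz inequality,
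\[
\Pp(\cA')\ge\Pp'(\cA')^2e^{-L/4}\ge\tfrac14e^{-L/4}>\delta .
\]
In every case the level $t/16$ is attained, which proves Theorem~\ref{thm:lower}. \qed

\subsubsection*{Positive definite kernel matrices}
Give each observation an additional coordinate of its own, of size $\sqrt\theta$. This replaces $\bK$ by $\bK+\theta\bI$. It is admissible for small $\theta>0$, because our norm bounds are strict. Let $\mathbf S$ be the $n\times d$ matrix that selects the landmarks. The Nystr\"om matrix becomes
\[
(\bC+\theta\mathbf S)(\bW+\theta\bI)^{-1}(\bC+\theta\mathbf S)^\top .
\]
The rows of $\bC$ lie in the range of $\bW$, so this matrix tends to $\bC\bW^\dagger\bC^\top$ as $\theta\to0$. The fitted loss is a continuous function of the Gram matrix: take the rows of its square root as features and use strong convexity. There are only finitely many outcomes of the subsampling. Hence, for small $\theta$, the lower bound on $\Err$ holds with $c/2$ in place of $c$.

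\end{document}
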